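# On Spectral Cuts: Recursive Clustering without the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Vempala and Vetta showed that if deleting an $\epsilon$ fraction of the edges splits a graph into well-knit clusters, then recursive spectral partitioning deletes roughly a $\sqrt{\epsilon}$ fraction. We show that the square root comes from the rule that chooses where to cut the eigenvector. The usual rules do pay $\sqrt\epsilon$. A simple randomized rule pays $\tilde O(\epsilon/\sqrt\gamma)$ when the clusters have eigenvalue gap $\gamma$, and up to logarithmic factors no rule does better. The new rule also returns clusters of gap $\Omega(\gamma/\log^2 n)$ and misclassifies an $\tilde O(\epsilon/\gamma)$ fraction of the graph, whatever the number and sizes of the clusters.

## 1 Introduction

A common way to cluster a graph is to sort its vertices by the second eigenvector, cut the list somewhere, and repeat on both parts [15]. Kannan, Vempala and Vetta [7] gave a worst-case guarantee for this method. They call a partition an $(\alpha,\epsilon)$-clustering if every cluster has conductance at least $\alpha$ and the *cost*, the fraction of the edge weight lying between clusters, is at most $\epsilon$. Their algorithm always takes the cut of least conductance along the list. If an $(\alpha,\epsilon)$-clustering exists, it finds an

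$$\left(\frac{\alpha^2}{72\log^2\frac n\epsilon},\ 20\sqrt\epsilon\,\log\frac n\epsilon\right)\text{-clustering.}$$

The square and the square root both come from Cheeger's inequality, which is the only property of the eigenvector that their proof uses. This suggests a question. *Are these losses forced by the eigenvector, or could they be avoided by cutting the same list in a different place?* We answer it up to factors polylogarithmic in $n$ and $1/\epsilon$, which the notation $\tilde O$ suppresses.

In section 2 we show that the algorithm of [7] can have cost $\Omega(\sqrt\epsilon)$ even when $\alpha$ is a constant (theorem 1). So can cutting at zero, at the median, or by 2-means.

In section 3 we give a rule that removes the square root. It runs 2-means on the eigenvector and then moves the threshold a random distance into the smaller side. The main result (theorem 3) measures a cluster by its eigenvalue gap. If some partition of cost $\epsilon$ has all gaps at least $\gamma$, the algorithm returns one with all gaps $\Omega(\gamma/\log^2n)$, at expected cost $\tilde O(\epsilon/\sqrt\gamma)$. In this measure, then, the square disappears as well. The two partitions also agree outside an expected $\tilde O(\epsilon/\gamma)$ fraction of the graph. In terms of conductance, we obtain an $(\Omega(\alpha^2/\log^2 n),\tilde O(\epsilon/\alpha))$-clustering (corollary 4). In section 4 we show that no choice of thresholds improves on either $\alpha^2$ or $\epsilon/\alpha$ (theorem 8).

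Several improvements on Cheeger's inequality are known for a single cut. Kwok et al. [8] bound the conductance of the best threshold cut by $O(k\lambda_2/\sqrt{\lambda_k})$, where $\lambda_k$ is the $k$th eigenvalue of the normalized Laplacian. This weakens as the number of clusters grows. The closest precedent for our bounds is due to Allen-Zhu, Lattanzi and Mirrokni [1], who obtain the same two rates for one well-connected cluster by running PageRank from a good seed inside it. A recursion faces a further difficulty: each cut damages the clusters it crosses, and later cuts see only what remains. Recursive spectral methods have also been analyzed on random inputs [3, 5].

For $k$-means on $k$ eigenvectors, Macgregor and Sun [10], improving on [13], bound the misclassified fraction by $O(\rho/\lambda_{k+1})$. Here $\rho$ bounds the outer conductance of every cluster, and the clusters have nearly equal volumes. Their bound has no logarithms and does not require a gap in each cluster. Ours requires neither $k$ nor balance, and depends only on the total weight between clusters. The algorithms of [12, 16] control both inner and outer conductance, with losses polynomial in $k$. Expander decompositions [4, 14] apply to every graph, and their cost bounds do not shrink with $\epsilon$. Finally, the recursion of [7] with a linear or semidefinite relaxation [2] loses only polylogarithmic factors in $\alpha$ and $\epsilon$. For the eigenvalue gap, however, that guarantee yields only about $\gamma^2$. We know of no earlier guarantee that nearly preserves the gap at a cost nearly linear in $\epsilon$.

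### 1.1 Recursive Spectral Algorithms

The input is a symmetric non-negative matrix $(a_{ij})$ on a set $V$ of $n\ge2$ vertices, with loops allowed. We assume $a_i=\sum_j a_{ij}>0$. The *volume* of a set is $a(S)=\sum_{i\in S}a_i$, and the total edge weight is $a(V)/2$. Let $w(S,T)=\sum_{i\in S,j\in T}a_{ij}$. The conductance of $U\subseteq V$ is

$$\phi(U)=\min_{\emptyset\ne S\subsetneq U}\frac{w(S,U\setminus S)}{\min(a(S),a(U\setminus S))}.$$

For a real or vector valued function $f$ on $U$, put

$$\mathcal E_U(f)=\sum_{\{i,j\}\subseteq U}a_{ij}|f_i-f_j|^2,\qquad \operatorname{Var}_U(f)=\min_c\sum_{i\in U}a_i|f_i-c|^2 .$$

The *gap* $\lambda(U)$ is the minimum of $\mathcal E_U(f)/\operatorname{Var}_U(f)$ over non-constant real $f$. Singletons have conductance and gap 1. Summing over coordinates gives

$$\lambda(U)\operatorname{Var}_U(f)\le\mathcal E_U(f)\tag{1}$$

for vector valued $f$ too. Cheeger's inequality (see [7]) states that $\phi(U)^2/2\le\lambda(U)\le2\phi(U)$. A *second eigenvector* of $U$ is a minimizer $v$ with $\sum_{i\in U} a_iv_i=0$. This is the vector used in [7], and it satisfies

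$$\sum_{j\in U}a_{ij}(v_i-v_j)=\lambda(U)\,a_iv_i\qquad(i\in U).\tag{2}$$

We study the following family of algorithms, started at $U=V$.

```
Threshold Algorithm
Either output U as a cluster, or:
  Sort U by a second eigenvector of U.
  Choose a non-empty proper prefix S of the list.
  Recurse on S and on U \ S.
```

The rules for stopping and for choosing $S$ are arbitrary. They may inspect the whole graph and take unlimited time. The *best ratio rule* of [7] chooses the prefix of least conductance.

## 2 What is a Good Threshold?

We judge a rule by its behavior on graphs that have a good clustering in the following sense.

**Definition 1.** *For $0<\gamma,\epsilon\le1$, a partition of $V$ is a $(\gamma,\epsilon)$-gap clustering if each cluster has gap at least $\gamma$ and the cost is at most $\epsilon$. The distance between two partitions is the least fraction of $a(V)$ whose deletion makes them identical.*

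By Cheeger's inequality, an $(\alpha,\epsilon)$-clustering is an $(\alpha^2/2,\epsilon)$-gap clustering.

Our examples use a standard fact: *the second eigenvector of a weighted path is unique up to scaling and strictly monotone.* Indeed, by (2) it is determined by its first entry. Replacing its increments by their absolute values preserves $\mathcal E$ and does not decrease $\operatorname{Var}$, so it is monotone. Summing (2) over an initial segment then shows that no increment is zero.

Guattery and Miller [6] found graphs on which the best ratio cut is poor, but there the two sides of the optimal cut are themselves poor clusters. In the next example the clusters can have constant conductance. A very light path captures the eigenvector, as dangling sets are known to do [18]. The order of the other vertices is then uninformative, yet the rule cuts among them.

**Theorem 1.** *Let $\ell\ge28$ be an integer, $\epsilon=8/\ell^2$ and $\frac1{2\ell}\le\gamma\le\frac12$. There is a graph on $\ell+4$ vertices with a partition $\mathcal C$ that is both a $(\gamma,\epsilon)$-clustering and a $(\gamma,\epsilon)$-gap clustering, for which the following holds. The best ratio rule either returns $V$, whose conductance is at most $\epsilon$, or has cost $\Omega(\sqrt\epsilon)$. In both cases its output is at distance $\Omega(\sqrt\epsilon/\gamma)$ from $\mathcal C$.*

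**Proof.** Put $\beta=1/(4\ell)$, $t=7/\ell^2\le\beta$ and $\omega=\ell^{-3}$. Take a path $u_1,\dots,u_\ell$ with edges of weight $\omega$. For $k=1,2$, join $u_\ell$ to a vertex $q_k$ with weight $\omega/2$, and join $q_k$ to a vertex $p_k$ with weight $\beta$. Join $p_1$ to $p_2$ with weight $t$. Add loops so that $a_{p_k}=1$ and $a_{q_k}=\beta/\gamma\le\frac12$. Then $2\le a(V)\le4$.

Let $\mathcal C$ consist of $\{p_1,q_1\}$, $\{p_2,q_2\}$ and singletons. Each pair has conductance $\gamma$ and gap $\beta+\gamma$. The weight between clusters is $t+\ell\omega=\epsilon$, so both the cost and $\phi(V)$ are at most $\epsilon$.

The function equal to $\ell+1-j$ at $u_j$ and zero elsewhere has $\mathcal E=\ell\omega$. Its support has at most half the volume, so its variance is at least $\frac12\omega\sum_{j\le\ell}j^2\ge\omega\ell^3/6$. Hence $\lambda(V)\le6/\ell^2$.

Now take a function that is odd under exchanging the two pairs, with value $x$ at $p_1$ and $y$ at $q_1$. It satisfies

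$$\mathcal E\ge4tx^2+2\beta(x-y)^2,\qquad\operatorname{Var}\le2x^2+y^2\le4x^2+2(x-y)^2,$$

so its quotient is at least $t>\lambda(V)$. Every second eigenvector is therefore even, and is a second eigenvector of the path obtained by identifying the two pairs. Up to reversal, the sorted list is $u_1,\dots,u_\ell$, then the $q$'s, then the $p$'s.

The prefix $\{u_1,\dots,u_j\}$ has conductance $1/(2j-1)>1/(2\ell)$. Cutting off the last vertex has conductance $\beta+t\le1/(2\ell)$. So the rule takes one of the last three prefixes, and each of these separates some $p_k$ from $q_k$. The cost is then at least $\beta/2$, and the distance is at least $\beta/(4\gamma)$. If no cut is made, the distance is at least $1/4$. $\square$

One remedy is to cut where the eigenvector does most of its varying. The *2-means rule* takes the partition $(A,B)$ of $U$ that minimizes $\operatorname{Var}_A(v)+\operatorname{Var}_B(v)$. This is always a threshold cut. For any $y$ with weighted mean $\bar y$ on $U$, we have

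$$\operatorname{Var}_U(y)-\operatorname{Var}_T(y)-\operatorname{Var}_{U\setminus T}(y)=\frac{a(U)}{a(T)\,a(U\setminus T)}\Big(\sum_{i\in T}a_i(y_i-\bar y)\Big)^2,\tag{3}$$

so the rule maximizes the right side with $y=v$. It fails when a small cluster sits exactly on its threshold.

**Proposition 2.** *For $0<\epsilon\le\frac12$ there is a graph with a $(1,\epsilon)$-gap clustering in which the 2-means cut, the sign cut and the median cut all have cost $\Omega(\sqrt\epsilon)$.*

**Proof.** Put $t=\epsilon/2$ and $\beta=\sqrt t/2\ge t$. Take a path $p_1,q_1,q_2,p_2$ with weights $t,\beta,t$, and add loops so that $a_{p_k}=1$. The clusters are $\{p_1\}$, $\{q_1,q_2\}$ and $\{p_2\}$. Let $r=a_{q_k}=\beta+t\le2\beta$. The middle cluster has gap $2\beta/r\ge1$.

By symmetry the second eigenvector is $(1,x,-x,-1)$ with $x>0$. Equation (2) at $q_1$ gives $(t+2\beta)x\ge t$, so $x\ge4\beta/3>r/2$. The value of (3) is $2(1+rx)^2/(1+r)$ for the middle cut and $2(1+r)/(1+2r)$ for the other two. The former is larger, because $(1+rx)^2>1+r^2$. Thus all three rules cut the edge of weight $\beta$. $\square$

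The examples suggest using 2-means to locate the right range of values, and then choosing an unpredictable threshold within that range.

## 3 Performance Guarantees for a Random Threshold

The algorithm has one parameter $\tau$.

```
Random-Threshold Algorithm
If |U| = 1 or λ(U) ≥ τ, output U. Otherwise:
  Find a second eigenvector v of U.
  Find its 2-means partition (A, B), with a(A) ≤ a(B).
  Let y be the affine image of v with mean +1 on A and -1 on B.
  Draw ξ uniformly from (0,1) and let S = { i in U : y_i > √ξ }.
  Recurse on S and on U \ S.
```

All means are weighted by the $a_i$. The distribution of $\sqrt\xi$ is the one used in the randomized proof of Cheeger's inequality (see, e.g., [17]). The following is our main theorem. Throughout, $L=\log_2(3n)$.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal C$ be a $(\gamma,\epsilon)$-gap clustering, and put*

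$$\kappa=\frac{\epsilon L^2}{\gamma},\qquad\eta=\kappa\ln\Big(1+\frac1\kappa\Big).$$

*With $\tau=c_0\gamma/L^2$, the random-threshold algorithm returns a partition $\mathcal P$ such that:*

1. *every cluster of $\mathcal P$ has gap at least $c_0\gamma/L^2$;*
2. *the expected cost of $\mathcal P$ is $O(\eta\sqrt\gamma)$;*
3. *the expected distance from $\mathcal P$ to $\mathcal C$ is $O(\eta)$.*

Note that $\eta\le\kappa\ln(2/\epsilon)$ and $\eta\le\sqrt\kappa$. Taking $\gamma=\alpha^2/2$ and applying Cheeger's inequality gives the following.

**Corollary 4.** *On a graph with an $(\alpha,\epsilon)$-clustering, the algorithm returns clusters of conductance $\Omega(\alpha^2/\log^2n)$ at expected cost*

$$O\left(\min\left\{\frac\epsilon\alpha\log^2n\,\log\frac2\epsilon,\ \ \sqrt\epsilon\,\log n\right\}\right).\qquad\square$$

Up to constants, this is never worse than the bound of [7]. The cuts depend on neither $\gamma$ nor $\epsilon$, so one recursion tree, pruned at different values of $\tau$, serves for every $\gamma$.

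The proof has two parts. We first estimate a single cut without assuming anything about the clusters, so that earlier damage to them is irrelevant. We then use their gaps just once, on the original clusters, after the recursion has finished.

### 3.1 A single cut

Fix a piece $U$ that is about to be cut, and write $\lambda=\lambda(U)$ and $m=a(A)$. The mean $\bar y$ of $y$ lies in $[-1,0]$, and (2) becomes

$$\sum_{j\in U}a_{ij}(y_i-y_j)=\lambda a_i(y_i-\bar y).\tag{4}$$

Let $x_i=\min(1,\max(0,y_i))$ and $z_i=x_i^2$. Then $S=\{i:z_i>\xi\}$, and the edge $ij$ is cut with probability $|z_i-z_j|$. Put $s=\mathbb E\,a(S)=\sum_{i\in U}a_iz_i$.

**Lemma 5.** *We have $y\ge0$ on $A$ and $y\le0$ on $B$. Moreover $\emptyset\ne S\subseteq A$ and $s\ge m/24$.*

**Proof.** A vertex with the wrong sign is closer to the other mean, so moving it would improve the 2-means objective. This gives the signs and $S\subseteq A$. Since $\max_i y_i\ge1$, the set $S$ is not empty.

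The quantity (3) is largest at $T=A$, where it equals $4a(A)a(B)/a(U)\le4m$. As $\bar y\le0$, every $T\subseteq A$ therefore satisfies

$$\sum_{i\in T}a_iy_i\le\sum_{i\in T}a_i(y_i-\bar y)\le2\sqrt{m\,a(T)}.$$

For $T_t=\{i:y_i>t\}$ with $0<t<1$, we get $m=\sum_{i\in A}a_iy_i\le tm+2\sqrt{m\,a(T_t)}$. So $a(T_t)\ge(1-t)^2m/4$, and $s=\int_0^12t\,a(T_t)\,dt\ge m/24$. $\square$

Now let $\mathcal C$ be any partition of $V$. Let $F$ be the set of edges between its clusters, and call the other edges *internal*. Split the weight of the cut accordingly, as $w(S,U\setminus S)=w_F(S)+w_I(S)$.

Fix $\delta\in(0,1]$ and a number $c_C\in[0,1]$ for each cluster $C$. Define $r_C(z)=|z-c_C|+\delta z$, and let $r_i=r_C(z_i)$ for $i\in C\cap U$. Put

$$R=\sum_{i\in U}a_ir_i,\qquad Q=\sum a_{ij}\frac{(z_i-z_j)^2}{\max(r_i,r_j)},$$

where the second sum is over internal edges in $U$ with $z_i\ne z_j$.

The next lemma is the key estimate. It uses the eigenvector equation itself, whereas Cheeger's inequality uses only the Rayleigh quotient. The idea of testing such an equation against a logarithm comes from Moser's proof of the Harnack inequality [11]. Here each cluster receives its own test function.

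**Lemma 6.** $\;Q\le8\ln(1+1/\delta)\,\big(48\lambda s+\mathbb E\,w_F(S)\big)$.

**Proof.** Let $K=8\ln(1+1/\delta)$. For each cluster define

$$h_C(x)=\int_0^x\frac{4u^2}{r_C(u^2)}\,du\qquad(0\le x\le1).$$

Since $|u^2-c_C|\ge u\,|u-\sqrt{c_C}|$, for $0<u\le x$ the integrand is at most

$$\frac{4u}{|u-\sqrt{c_C}|+\delta u}\le\frac{4x}{|u-\sqrt{c_C}|+\delta x}.$$

Hence $h_C(x)\le8x\int_0^x\frac{du}{u+\delta x}=Kx$. Set $g_C(x)=h_C(x)+(K-h_C(1))x$. This function is non-decreasing, and

$$g_C(0)=0,\qquad g_C(1)=K,\qquad g_C(x)\le2Kx.$$

Let $g_i=g_C(x_i)$ for $i\in C\cap U$. Then $g$ vanishes on $B$. Multiplying (4) by $g_i$, summing, and using Lemma 5, we obtain

$$\sum_{\{i,j\}\subseteq U}a_{ij}(y_i-y_j)(g_i-g_j)\le\lambda K\sum_{i\in A}a_i(y_i+1)=2K\lambda m\le48K\lambda s.\tag{5}$$

We bound each term on the left from below, assuming $y_i>y_j$.

Suppose $i$ and $j$ lie in the same cluster $C$. By convexity, $r_C(u^2)\le\max(r_i,r_j)$ for $x_j\le u\le x_i$. By Cauchy–Schwarz,

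$$(z_i-z_j)^2\le(x_i-x_j)\int_{x_j}^{x_i}4u^2\,du\le(y_i-y_j)\,\max(r_i,r_j)\,(g_i-g_j).$$

So the internal edges contribute at least $Q$.

Suppose instead that $ij\in F$. Its term is negative only if $g_i<g_j$. This forces $g_i<K$ and $g_j>0$, and hence $0<y_j<y_i<1$. In that case

$$(y_i-y_j)(g_j-g_i)\le(x_i-x_j)\,2Kx_j\le K(z_i-z_j).$$

So the edges of $F$ contribute at least $-K\,\mathbb E\,w_F(S)$. The lemma follows from (5). $\square$

The quantities $Q$ and $R$ control the weight of the cut. They also control a smoothed version of the cut, which is what we will test against the gaps of the clusters. Smooth cut-offs serve a related purpose in [9].

**Lemma 7.** *We have $\mathbb E\,w_I(S)\le\sqrt{QR}$. Further, for $0<\theta\le\frac12$ there is a function $\sigma:U\to[-1,1]$, depending on $\xi$, with $\sigma\ge0$ on $S$ and $\sigma\le0$ on $U\setminus S$, such that*

$$\mathbb E\,a(\{i:|\sigma_i|<1\})\le2\theta R,\qquad\mathbb E\sum_{C\in\mathcal C}\mathcal E_{C\cap U}(\sigma)\le\frac{12Q}\theta .$$

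**Proof.** The first statement follows from Cauchy–Schwarz, because $\sum_{\{i,j\}\subseteq U}a_{ij}\max(r_i,r_j)\le R$.

Let $\sigma_i$ be $(z_i-\xi)/(\theta r_i)$, truncated to $[-1,1]$. If $r_i=0$ then $z_i=0$, and we set $\sigma_i=-1$. The signs are as required, and $\Pr[|\sigma_i|<1]\le2\theta r_i$.

Consider an internal edge $ij$ with $r_i\ge r_j$. Put $\Delta=|z_i-z_j|$ and $\rho=\theta r_i$. If $\Delta=0$ then $\sigma_i=\sigma_j$. Otherwise $\rho>0$ and $r_i-r_j\le2\Delta$. In the formula for $\sigma_i$, replacing $z_i$ by $z_j$ changes the value by at most $\Delta/\rho$. Then replacing $r_i$ by $r_j$ changes it by at most $1-r_j/r_i\le\Delta/\rho$. Thus $|\sigma_i-\sigma_j|\le2\min(1,\Delta/\rho)$.

Also, $\sigma_i=\sigma_j$ unless $\xi$ is within $\rho$ of the interval between $z_i$ and $z_j$. Therefore

$$\mathbb E(\sigma_i-\sigma_j)^2\le4(\Delta+2\rho)\min(1,\Delta/\rho)^2\le\frac{12\Delta^2}{\rho}.$$

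Multiplying by $a_{ij}$ and summing completes the proof. $\square$

### 3.2 The whole recursion

**Proof (of Theorem 3).** Scale the weights so that $a(V)=1$. Statement 1 is the stopping rule.

We write $\sum_U$ for a sum over the pieces that get cut. There are fewer than $n$ of them, and each uses a fresh $\xi$. So in an expectation $\mathbb E\sum_U$, each term may be replaced by its expectation conditioned on the earlier cuts.

By Lemma 5, $a(S)\le a(U\setminus S)$. Hence $a(S)$ is at most the volume of the side with fewer vertices. A vertex is on that side at most $\log_2n$ times, so

$$\mathbb E\sum_Us\le L.\tag{6}$$

Suppose first that $\kappa>1$. Then $\eta\ge\ln2$, and statement 3 is trivial. Apply Lemmas 6 and 7 to the one-cluster partition $\{V\}$, with $c_V=0$ and $\delta=1$. We get $R=2s$ and $Q=O(\tau s)$, so each cut has expected weight $O(s\sqrt\tau)$. By (6) the expected cost is $O(L\sqrt\tau)=O(\sqrt\gamma)$, as required.

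From now on $\kappa\le1$, so that $\Lambda=\ln(1+1/\kappa)\ge\ln2$ and $\kappa=O(\eta)$. We apply the lemmas to the given clustering $\mathcal C$, for which $F$ has weight at most $\epsilon/2$. We measure the damage done to $\mathcal C$ by

$$D=\sum_{C\in\mathcal C}D_C,\qquad D_C=a(C)-\max_{P\in\mathcal P}a(C\cap P).$$

We will bound the sums of $Q$ and $R$ in terms of $D$, and then bound $D$ in terms of these sums.

Give each $i\in C$ the auxiliary weight $b_i=a_i/a(C)+1/(2|C|)$. Thus $b(C)=3/2$ and $b_i\ge1/(2n)$. When $U$ is about to be cut, let $c_C$ be a $b$-weighted median of $z$ on $C\cap U$. As in [7], we compare $S$ with a cut that avoids the clusters. Put

$$S'=\bigcup_{C:\,c_C>\xi}(C\cap U),\qquad M=S\,\triangle\,S'.$$

Then $M\cap C$ is one of the two sets $C\cap S$ and $C\cap(U\setminus S)$, and $b(M\cap C)\le\frac12b(C\cap U)$.

Let $d_F(M)$ be the weight of the edges of $F$ with an end in $M$. Taking expectations over the current $\xi$, define

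$$\mu=\mathbb E\,a(M),\qquad\nu=\mathbb E\,[\,w_F(S)+d_F(M)\,].$$

A vertex $i\in C\cap U$ lies in $M$ with probability $|z_i-c_C|$. Hence $R=\mu+\delta s$.

**Claim 1.** $\;\mathbb E\sum_U\nu\le2L\epsilon$ and $\mathbb E\sum_U\mu\le4L\,\mathbb ED$.

Each time $i\in C$ lies in $M$, the $b$-weight of the part of $C$ in the piece containing $i$ falls by a factor of at least two. This weight starts at $3/2$ and stays at least $1/(2n)$, so $i$ lies in $M$ at most $L$ times. An edge of $F$ is cut at most once. Therefore $\sum_U(w_F(S)+d_F(M))\le(1+2L)\epsilon/2$, which gives the first bound.

For the second, it suffices to show that the vertices of $C$ that ever lie in $M$ have volume at most $4D_C$. This is clear if $D_C\ge a(C)/4$. Otherwise the largest part $C\cap P$ has $b(C\cap P)>\frac34=\frac12b(C)$. This part is never divided and is too heavy to lie in $M$, so it never meets $M$. The rest of $C$ has volume $D_C$. This proves the claim.

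Next we choose $\delta$. Every edge between $S'$ and $U\setminus S'$ is in $F$, and it either crosses $S$ or has an end in $M$. Applying (1) to the indicator of $S'$ gives

$$w_F(S)+d_F(M)\ge\lambda\,\frac{a(S')\,a(U\setminus S')}{a(U)}\ge\frac\lambda2\big(a(S)-a(M)\big).$$

Hence $\lambda(s-\mu)\le2\nu$. There are two cases, and which one holds does not depend on the current $\xi$.

- If $\mu\le s/2$, take $\delta=\kappa$. Then $R=\mu+\kappa s$ and $\lambda s\le4\nu$.
- If $\mu>s/2$, take $\delta=1$. Then $R\le3\mu$ and $\lambda s\le2\tau\mu$.

In both cases $R\le3\mu+\kappa s$, and Lemma 6 gives $Q=O(\tau\mu+\Lambda\nu)$. Put $\mathbf R=\mathbb E\sum_UR$ and $\mathbf Q=\mathbb E\sum_UQ$. Note that $\tau L=c_0\gamma/L$ and $\Lambda L\epsilon=\eta\gamma/L$. So (6) and Claim 1 give

$$\mathbf R\le L\,(12\,\mathbb ED+\kappa),\qquad\mathbf Q\le K_0\,\frac\gamma L\,(c_0\,\mathbb ED+\eta),\tag{7}$$

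where $K_0\ge1$ is an absolute constant that does not depend on $c_0$.

Now we use the gaps of the clusters. Let $\sigma^U$ be the function that Lemma 7 provides for the piece $U$, with $\theta=1/(192L)$.

**Claim 2.** For every outcome of the algorithm,

$$D\le2\sum_Ua(\{i\in U:|\sigma_i^U|<1\})+\frac2\gamma\sum_U\sum_{C\in\mathcal C}\mathcal E_{C\cap U}(\sigma^U).$$

To prove this, assign orthonormal vectors to the clusters of $\mathcal P$, and let $\chi_i$ be the vector of the cluster containing $i$. Then

$$\operatorname{Var}_C(\chi)=a(C)-\sum_{P\in\mathcal P}\frac{a(C\cap P)^2}{a(C)}\ge D_C.\tag{8}$$

Let $\psi_i$ be the minimum of $|\sigma_i^U|$ over the cut pieces $U$ containing $i$, with $\psi_i=1$ if there are none. Put $f_i=\psi_i\chi_i$. By (1),

$$\operatorname{Var}_C(\chi)\le2\sum_{i\in C}a_i(1-\psi_i)^2+2\operatorname{Var}_C(f)\le2\,a(\{i\in C:\psi_i<1\})+\frac2\gamma\,\mathcal E_C(f).$$

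Take $i,j\in C$. If the cut of some piece $U$ separates them, then $\sigma_i^U\sigma_j^U\le0$, and so

$$|f_i-f_j|^2=\psi_i^2+\psi_j^2\le(\sigma_i^U-\sigma_j^U)^2.$$

If they are never separated, then they lie in the same pieces, and

$$|f_i-f_j|=|\psi_i-\psi_j|\le\max_{U\ni i,j}|\sigma_i^U-\sigma_j^U|.$$

Thus $\mathcal E_C(f)\le\sum_U\mathcal E_{C\cap U}(\sigma^U)$. Summing over $C$ proves the claim.

Taking expectations in Claim 2, and using Lemma 7 and (7), we find

$$\mathbb ED\le4\theta\,\mathbf R+\frac{24}{\theta\gamma}\,\mathbf Q\le\frac14\,\mathbb ED+\frac\kappa{48}+4608K_0\,(c_0\,\mathbb ED+\eta).$$

Choose $c_0$ so that $4608K_0c_0=\frac14$. Then $\mathbb ED=O(\eta)$. Substituting in (7) gives $\mathbf R=O(L\eta)$ and $\mathbf Q=O(\gamma\eta/L)$.

By Lemma 7 and Cauchy–Schwarz, the expected weight of the internal edges that are cut is at most

$$\mathbb E\sum_U\sqrt{QR}\le\sqrt{\mathbf Q\,\mathbf R}=O(\eta\sqrt\gamma).$$

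The edges of $F$ add at most $\epsilon=\kappa\gamma/L^2=O(\eta\sqrt\gamma)$ to the cost. This proves statement 2.

Finally, define $D'$ in the same way as $D$, with the roles of $\mathcal C$ and $\mathcal P$ exchanged. Assign orthonormal vectors $\chi'$ to the clusters of $\mathcal C$. By the analogue of (8), inequality (1) and statement 1,

$$D'\le\sum_{P\in\mathcal P}\operatorname{Var}_P(\chi')\le\frac1\tau\sum_{P\in\mathcal P}\mathcal E_P(\chi')\le\frac\epsilon\tau=\frac\kappa{c_0}.$$

From each cluster of either partition, delete everything except its largest intersection with a cluster of the other. The two partitions agree on what remains. Their distance is therefore at most $D+D'$, which proves statement 3. $\square$

## 4 Limits of Threshold Algorithms

No algorithm can improve the rate $\epsilon/\gamma$ in statement 3. For $\epsilon<\gamma$, take $a(V)=1$, and let one component consist of two vertices of volume $\epsilon/(2\gamma)$ joined by an edge of weight $\epsilon/2$. Put the remaining volume on an isolated vertex with a loop. Keeping the pair together and splitting it both give $(\gamma,\epsilon)$-gap clusterings, and any output is at distance at least $\epsilon/(2\gamma)$ from one of them.

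The two parameters of Corollary 4 are limited by the eigenvector itself.

**Theorem 8.** *Let $\alpha=1/(4\ell)$, where $\ell\ge2$ is an integer.*

*(a) For $0<\epsilon\le\alpha^2/8$ there is a graph with an $(\alpha,\epsilon)$-clustering on which every threshold algorithm either returns $V$, whose conductance is at most $\epsilon$, or has cost at least $\epsilon/(24\alpha)$.*

*(b) For every $\epsilon>0$ there is a graph with an $(\alpha,\epsilon)$-clustering on which every threshold algorithm either returns $V$, whose conductance is at most $32\alpha^2$, or has cost at least $\alpha$.*

With $\gamma=\alpha^2/2$, part (a) also shows that the rate $\epsilon/\sqrt\gamma$ in Theorem 3 is optimal among threshold algorithms.

**Proof.** (a) Put $t=\epsilon/4$, so that $t\ell^2\le1/512$. The clusters are two paths $p_0,\dots,p_\ell$ and $q_0,\dots,q_\ell$ with edges of weight $t\ell$. Close them into a cycle by edges $p_\ell q_0$ and $q_\ell p_0$ of weight $2t$. Add loops so that $a_{p_0}=a_{q_0}=1$.

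The vertices $p_1,\dots,p_\ell$ have total volume at most $4t\ell^2$, and so do $q_1,\dots,q_\ell$. Each cluster therefore has conductance at least $\alpha$, and $2\le a(V)\le3$. The cost of the clustering and $\phi(V)$ are both at most $4t=\epsilon$, and $\lambda(V)\le8t$.

Let $v$ be a second eigenvector, scaled so that $\max_i|v_i|=1$ and $d=v_{p_0}-v_{q_0}\ge0$. View the weights as electrical conductances. Each of the two arcs from $p_0$ to $q_0$ has resistance $3/(2t)$. By (2), on each arc $v$ is the harmonic interpolation of its end values, plus the potential created by sources $\lambda(V)a_iv_i$ at the interior vertices with both ends grounded. This potential is bounded in absolute value by the resistance times the total strength of the sources, that is, by

$$\frac3{2t}\cdot8t\cdot4t\ell^2<\frac1{10}.$$

Since $v$ has mean zero, its range has length at least 1. Hence $d\ge\frac45$. The harmonic values at $p_\ell$ and $q_\ell$ are $v_{q_0}+d/3$ and $v_{q_0}+2d/3$, so

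$$v_{q_\ell}-v_{p_\ell}\ge\frac d3-\frac15>0.$$

Thus $p_0$ lies above $q_0$, while $q_\ell$ lies above $p_\ell$. Neither cluster is a prefix, so every threshold cut contains an edge of weight $t\ell$. Its cost is at least $2t\ell/3=\epsilon/(24\alpha)$.

(b) Take a path $p_{-\ell},\dots,p_\ell$ with unit weights. Join $p_0$ to a new vertex $q$ with weight $\omega$, and add a loop so that $a_q=\omega\ell^2/2$. For small $\omega$, the path and $\{q\}$ form an $(\alpha,\epsilon)$-clustering, and $\phi(V)\le2/\ell^2=32\alpha^2$.

Divide (2) by $a_i$ and let $\omega\to0$. The matrix of this system tends to a block triangular matrix whose eigenvalues are $2/\ell^2$ and $1-\cos\frac{k\pi}{2\ell}$ for $0\le k\le2\ell$. The second smallest of these is $1-\cos\frac\pi{2\ell}$, and it is simple. For every $\omega$, the vector with $v_{p_j}=\sin\frac{j\pi}{2\ell}$ and $v_q=0$ is an eigenvector with exactly this eigenvalue. So for small $\omega$ it is the second eigenvector, up to scaling.

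Every threshold cut then separates $p_\ell$ from $p_{-\ell}$, and so contains a unit edge. For small $\omega$ the total edge weight is at most $4\ell$, and the cost is at least $\alpha$. $\square$

## 5 Conclusion

The choice of threshold changes the worst-case behavior of recursive spectral clustering. The best ratio rule can misclassify a constant fraction of the graph when $\epsilon$ is of order $\gamma^2$. A random threshold recovers most of the clustering as soon as $\epsilon$ is a small multiple of $\gamma/\log^2n$.

Each cut still takes one eigenvector computation and one sort. Like [7], we have assumed exact eigenvectors. The eigenvector equation enters the proof of Theorem 3 only in (5), so it would be enough that

$$\sum_{i\in A}\Big|\sum_{j\in U}a_{ij}(y_i-y_j)\Big|=O(\lambda(U)\,a(A)).$$

We have not optimized the constants, and we do not know the correct powers of $\log n$. Nor do we know whether a comparably simple deterministic rule attains the same bounds.
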